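# Convergence of Stochastic Incremental Gradient Descent Without Martingale Theorems

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider the Incremental Robbins-Monro Gradient (IRMG) algorithm of Sundhar Ram, Nedić and Veeravalli, in which sensors pass an estimate around a cycle and each corrects it with a noisy gradient of its own cost. The parameter set is a closed convex subset of $\mathbb R^d$, the expected costs are convex, and their sum attains its minimum. The measurements are independent across sensors and i.i.d. in time, the gradients are unbiased with uniformly bounded second moments, and the step sizes are square summable but not summable. Under these conditions the iterates are known to converge almost surely to a minimizer. We give a short, self-contained proof that uses neither the Robbins-Siegmund theorem nor any martingale convergence theorem or maximal inequality. Almost sure statements come from one fact: a nonnegative series with finite mean is finite almost surely. The minimizer need not be unique, and the parameter set need not be bounded.

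## I. INTRODUCTION

Estimation in a sensor network often amounts to minimizing a sum of costs, each of which only one sensor can observe. Incremental methods do this without collecting the data in one place. If sensor $i$ observes samples $R_{i,1},R_{i,2},\dots$ of a random variable $R_i$, the regression estimate after $n$ samples is

$$x_n^*\in\arg\min_{x\in X}\ \sum_{i=1}^m\frac1n\sum_{k=1}^n g_i(x,R_{i,k}). \tag{1}$$

The associated limiting problem is

$$\min_{x\in X} f(x),\qquad f=\sum_{i=1}^m f_i,\qquad f_i(x)=E[g_i(x,R_i)]. \tag{2}$$

Sundhar Ram, Nedić and Veeravalli [1] obtained the IRMG algorithm by joining the incremental gradient method [2] to Robbins-Monro approximation [3]. Their main theorem says that, for convex $f_i$ and under the moment, independence and step-size conditions recalled in Section III, the iterates converge almost surely to a solution of (2).

The established proof ([1], and [4, Theorem 3.3]) begins with an estimate for one cycle. It then applies the Robbins-Siegmund theorem [5], which rests on the supermartingale convergence theorem, to the squared distance from each minimizer. When there are many minimizers, the resulting null sets must be merged by a separability argument, as in [6]. A cluster point argument finishes the proof. A more recent approach obtains rates from Ville's maximal inequality for supermartingales, assuming a modulus of uniqueness [7] or of regularity [8].

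The contribution of this paper is a simpler proof; the theorem itself is not new. We keep the one-cycle estimate and derive it in a few lines. The supermartingale theory and the separability argument are replaced by two direct calculations, each showing that a nonnegative series $\sum_n W_n$ has finite mean. We then use the implication

$$\sum_n E[W_n]<\infty\quad\Longrightarrow\quad\sum_n W_n<\infty\ \text{ almost surely.} \tag{3}$$

Section II describes the two calculations and their antecedents. Section III states the algorithm and the theorem, Section IV works through an example, and Section V concludes. The complete proof is in Appendix A.

## II. PRELIMINARIES

We write $X^*$ for the solution set of (2), $P_S$ for the Euclidean projection onto a closed convex set $S$, and $\Delta(x)=f(x)-\min_X f$ for the optimality gap. This section only explains the ideas. None of the results cited in it is used in the proof.

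### A. A Reference Point That Seldom Moves

The usual analysis follows the squared distance from the iterate to a fixed minimizer. We allow this reference point to move to the nearest minimizer, but only when the move reduces the squared distance by more than $\varepsilon^2$. The usual telescoping sum then bounds the expected number of moves as well, so the reference point eventually stays put.

Counting jumps of a fixed size is a classical device for martingales (e.g., [9]). The projections of a deterministic Fejér monotone sequence onto its target set are also known to converge [10, Proposition 5.7]. Random reference points in the solution set appear in [8], and in [4], where the nearest minimizer is chosen at every step. Here the threshold $\varepsilon^2$ is what lets the telescoping sum control the motion of the reference point.

### B. Squaring the Optimality Gap

With step sizes $\alpha_n$, the increments of $\Delta(x_n)$ are of order $\alpha_n$, which is not summable. The increments of $\Delta(x_n)^2$ are of order $\alpha_n\Delta(x_n)+\alpha_n^2$, and the telescoping sum shows that this is summable in the mean. Thus $\Delta(x_n)^2$ converges because its increments form an absolutely convergent series.

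The conclusion is a stochastic form of a lemma of Alber, Iusem and Solodov [11, Proposition 2]. Mairal [12, Lemma A.6] gives a version for increments bounded almost surely by a multiple of $\alpha_n$. Pischke [13, Lemma 3.3] handles unbounded increments by an excursion argument and Kolmogorov's two-series theorem. Passing to a power is an old idea: compare Bottou's use of the squared gradient norm with the quasi-martingale convergence theorem [14], and Tao's alternative to Barbălat's lemma [15]. We are not aware of an earlier proof of the theorem below that combines the two devices of this section.

## III. CONVERGENCE OF THE INCREMENTAL ROBBINS-MONRO GRADIENT METHOD

Starting from $x_0\in X$, the IRMG algorithm computes

$$
\begin{aligned}
z_{0,n+1}&=x_n,\\
z_{i,n+1}&=P_X\big[z_{i-1,n+1}-\alpha_n\nabla g_i(z_{i-1,n+1},R_{i,n+1})\big],\qquad i=1,\dots,m,\\
x_{n+1}&=z_{m,n+1}.
\end{aligned}\tag{4}
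$$

As in [1], the empirical gradient $\nabla g_i$ is measurable and unbiased. That is, $h_i(x)=E[\nabla g_i(x,R_i)]$ is a gradient or subgradient of $f_i$:

$$f_i(x)-f_i(y)\le h_i(x)^T(x-y)\qquad\text{for all }x,y\in X. \tag{5}$$

**Theorem 1.** *Suppose that (2) has a solution, that (5) holds, and that:*

1) *$X\subseteq\mathbb R^d$ is nonempty, closed and convex.*
2) *Each $f_i$ is finite and convex on $X$.*
3) *The measurements $R_{i,n}$ are mutually independent, $R_{i,n}$ has the law of $R_i$, and $E\|\nabla g_i(x,R_i)\|^2\le K_i<\infty$ for all $x\in X$.*
4) *The step sizes $\alpha_n\ge0$ are deterministic, with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.*

*Then the iterates $x_n$ of (4) converge almost surely to a point of $X^*$. In particular, if (2) has a unique solution $x^*$, then $x_n\to x^*$ almost surely.*

Conditions 1–4 are those of [1, Theorem 1]. The functions $g_i(\cdot,r)$ need not be convex, and the $f_i$ need not be smooth. Relation (5) is used in [1] too, and it is automatic when the $g_i$ are convex or differentiable in $x$ (Appendix B). A random $x_0$ independent of the measurements is covered by conditioning on it.

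In [1] the target $x^*$ is introduced as the limit of the estimates (1) and is identified with the solution of (2). We adopt the same identification, which does not involve the algorithm. If (2) has several solutions, the limit of the iterates cannot be prescribed in advance. For instance, when all the $g_i$ vanish, $x_n=x_0$ while $x_n^*$ can be any point of $X$. The correct conclusion in that case is convergence to some point of $X^*$, as in [4], and Theorem 1 includes it.

## IV. AN ILLUSTRATIVE EXAMPLE

Take one sensor, $X=\mathbb R$ and $g_1(x,r)=rx$, with $R_1=\pm1$ equally likely. Then $f\equiv0$, $X^*=\mathbb R$ and

$$x_n=x_0-\sum_{k<n}\alpha_kR_{1,k+1}.$$

Theorem 1 therefore contains the classical convergence theorem for series with random signs. The limit is random, with variance $\sum_k\alpha_k^2$.

The gap is identically zero here, so it says nothing about convergence of the iterates. The path has infinite length $\sum_k\alpha_k$, so absolute convergence does not help either. The reference point does the work. It is reset to the iterate whenever the two are more than $\varepsilon$ apart, and by (9) below the expected number of resets is at most $\varepsilon^{-2}\sum_k\alpha_k^2$. After the last reset the iterates remain in an interval of length $2\varepsilon$.

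## V. CONCLUDING REMARKS

Under the hypotheses of Theorem 1, convergence of the IRMG algorithm follows from two summations and the compactness of a sphere. If the minimizer is unique, the proof is shorter still: the reference point never moves, and the set $V$ in Step 3 is all of $X$. The three steps use the algorithm only through the one-cycle bounds (6) and (7), so they apply to any recursion with those bounds and a convex Lipschitz cost. We have not treated the rate estimates of [1] or the more general error model of [4], which allows bias.

## REFERENCES

[1] S. Sundhar Ram, A. Nedić and V. V. Veeravalli, "Stochastic incremental gradient descent for estimation in sensor networks," *Proc. Asilomar Conf. on Signals, Systems and Computers*, 2007.

[2] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM J. Optim.*, vol. 12, 2001.

[3] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, 1951.

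[4] S. Sundhar Ram, A. Nedić and V. V. Veeravalli, "Incremental stochastic subgradient algorithms for convex optimization," *SIAM J. Optim.*, vol. 20, 2009; arXiv:0806.1092.

[5] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

[6] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, vol. 25, 2015.

[7] M. Neri, N. Pischke and T. Powell, "An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation," arXiv:2504.12922.

[8] N. Pischke and T. Powell, "Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces," arXiv:2605.06129.

[9] G. Pisier and Q. Xu, "The strong $p$-variation of martingales and orthogonal series," *Probab. Theory Related Fields*, vol. 77, 1988.

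[10] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[11] Ya. I. Alber, A. N. Iusem and M. V. Solodov, "On the projected subgradient method for nonsmooth convex optimization in a Hilbert space," *Math. Program.*, vol. 81, 1998.

[12] J. Mairal, "Stochastic majorization-minimization algorithms for large-scale optimization," arXiv:1306.4650.

[13] N. Pischke, "Weak convergence of the stochastic proximal point method in metric spaces," arXiv:2605.20805.

[14] L. Bottou, "Online learning and stochastic approximations," in *On-Line Learning in Neural Networks*, Cambridge Univ. Press, 1998.

[15] G. Tao, "A simple alternative to the Barbălat lemma," *IEEE Trans. Automat. Control*, vol. 42, 1997.

## APPENDIX

### A. Proof of Theorem 1

Put $C=\max_i\sqrt{K_i}$, $L=mC$ and $\Delta_n=\Delta(x_n)$. Jensen's inequality gives $\|h_i\|\le C$ on $X$. By (5), each $f_i$ is then $C$-Lipschitz on $X$, and $\Delta$ is $L$-Lipschitz. In particular, the convex set $X^*$ is closed.

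**One cycle.** This estimate is the standard one of [1], [2]. Run one cycle with step size $\alpha$ from a fixed $x\in X$. Call its points $z_0=x,z_1,\dots,z_m$ and its empirical gradients $G_1,\dots,G_m$. The measurement used in $G_i$ is independent of $z_{i-1}$, so $E[G_i\mid z_{i-1}]=h_i(z_{i-1})$ and $E\|G_i\|^2\le C^2$. Since $P_X$ is nonexpansive, $\|z_i-z_{i-1}\|\le\alpha\|G_i\|$. The triangle inequality in mean square gives

$$E\|z_i-x\|^2\le(iC\alpha)^2,\qquad\text{and in particular}\qquad E\|z_m-x\|^2\le L^2\alpha^2. \tag{6}$$

For $y\in X^*$, use $\|z_i-y\|\le\|z_{i-1}-y-\alpha G_i\|$, then (5), then the Lipschitz bound with (6):

$$
\begin{aligned}
E\|z_i-y\|^2-E\|z_{i-1}-y\|^2
&\le-2\alpha E\big[h_i(z_{i-1})^T(z_{i-1}-y)\big]+C^2\alpha^2\\
&\le-2\alpha E\big[f_i(z_{i-1})-f_i(y)\big]+C^2\alpha^2\\
&\le-2\alpha\big(f_i(x)-f_i(y)\big)+(2i-1)C^2\alpha^2.
\end{aligned}
$$

Adding over $i$,

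$$E\|z_m-y\|^2+2\alpha\Delta(x)\le\|x-y\|^2+L^2\alpha^2. \tag{7}$$

Each cycle uses fresh independent measurements. Hence (6) and (7) hold conditionally on the first $n$ cycles, with $x=x_n$, $z_m=x_{n+1}$, $\alpha=\alpha_n$, and any $y\in X^*$ determined by those cycles.

**Step 1: The reference point stops moving.** Fix $\varepsilon>0$ and let $y_0=P_{X^*}x_0$. If

$$\|x_{n+1}-y_n\|^2>\operatorname{dist}(x_{n+1},X^*)^2+\varepsilon^2,$$

set $y_{n+1}=P_{X^*}x_{n+1}$ and $J_n=1$. Otherwise set $y_{n+1}=y_n$ and $J_n=0$. Then $y_n\in X^*$ is determined by the first $n$ cycles, and for every $n$,

$$\|x_n-y_n\|^2\le\operatorname{dist}(x_n,X^*)^2+\varepsilon^2. \tag{8}$$

In both cases $\|x_{n+1}-y_{n+1}\|^2+\varepsilon^2J_n\le\|x_{n+1}-y_n\|^2$. So (7), with $y=y_n$, shows that $u_n=E\|x_n-y_n\|^2$ satisfies

$$u_{n+1}+\varepsilon^2E[J_n]+2\alpha_nE[\Delta_n]\le u_n+L^2\alpha_n^2.$$

All terms are nonnegative and, by induction, finite. Summing over $n$,

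$$\sum_nE\big[\varepsilon^2J_n+2\alpha_n\Delta_n\big]\le u_0+L^2\sum_n\alpha_n^2<\infty. \tag{9}$$

By (3), almost surely $y_n$ is eventually constant and $\sum_n\alpha_n\Delta_n<\infty$.

**Step 2: The gap tends to zero.** Let $D_n=\|x_{n+1}-x_n\|$. From $|\Delta_{n+1}-\Delta_n|\le LD_n$ we get

$$|\Delta_{n+1}^2-\Delta_n^2|\le2L\Delta_nD_n+L^2D_n^2.$$

By (6), the conditional means of $D_n$ and $D_n^2$ given the first $n$ cycles are at most $L\alpha_n$ and $L^2\alpha_n^2$. Therefore

$$E|\Delta_{n+1}^2-\Delta_n^2|\le2L^2\alpha_nE[\Delta_n]+L^4\alpha_n^2,$$

and the right side is summable by (9). By (3), the series $\sum_n(\Delta_{n+1}^2-\Delta_n^2)$ converges absolutely almost surely, so $\Delta_n$ has a limit. The limit is zero, because $\sum_n\alpha_n\Delta_n<\infty$ while $\sum_n\alpha_n=\infty$.

**Step 3: The iterates converge.** Fix an outcome for which $\Delta_n\to0$ and $y_n$ is eventually equal to some $y\in X^*$. By (8), $x_n$ eventually lies in

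$$V=\{x\in X:\ \|x-y\|^2\le\|x-s\|^2+\varepsilon^2\ \text{ for all }s\in X^*\}.$$

Each constraint is affine in $x$, since $\|x\|^2$ cancels. Thus $V$ is closed and convex, and it contains $y$.

Taking $s=x$ shows that any minimizer $x\in V$ is within $\varepsilon$ of $y$. Hence $\Delta$ is positive on the compact set $\{w\in V:\|w-y\|=2\varepsilon\}$, and so is at least some $c>0$ there. If $x\in V$ and $\|x-y\|\ge2\varepsilon$, the segment from $y$ to $x$ contains a point $w$ of this set. Convexity and $\Delta(y)=0$ then give $\Delta(x)\ge\Delta(w)\ge c$. Since $\Delta_n\to0$, it follows that $\|x_n-y\|<2\varepsilon$ for all large $n$.

Apply this with $\varepsilon=1,\frac12,\frac13,\dots$. Almost surely, for every $k$, a tail of $\{x_n\}$ lies in a ball of radius $2/k$ centered in $X^*$. The sequence is therefore Cauchy, and its limit belongs to the closed set $X^*$. ∎

### B. Unbiasedness of the Empirical Gradient

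This note only confirms that (5) adds nothing to the setting of [1]. If $g_i(\cdot,r)$ is convex with subgradient $\nabla g_i(\cdot,r)$, then (5) is the expectation of the subgradient inequality.

Suppose instead that $g_i(\cdot,r)$ is differentiable and Conditions 1–3 hold. For $x,y\in X$ and $0<t\le1$, put $v=y-x$ and

$$q_t=\frac{g_i(x+tv,R_i)-g_i(x,R_i)}{t}=\frac1t\int_0^t\nabla g_i(x+sv,R_i)^Tv\,ds.$$

The second equality holds almost surely, because Condition 3 makes the derivative integrable along the segment. The same condition gives $E[q_t^2]\le K_i\|v\|^2$. The quotients are thus uniformly integrable, and $E[q_t]\to h_i(x)^Tv$ as $t\downarrow0$. Convexity of $f_i$ gives $E[q_t]\le f_i(y)-f_i(x)$, and (5) follows.
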